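# The Cost of the Cross Term in Gaussian Broadcast Channels under Heterogeneous Blocklength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard scheme for the two-user Gaussian broadcast channel (GBC) with heterogeneous blocklengths transmits the sum of two codewords from separate codebooks. Their inner product, the *cross term*, pushes a few sums over the power budget, and these sums are counted as errors. We ask whether better codebooks can avoid this, assuming that the strictly stronger user has the earlier or equal deadline. For codebooks that attain the Gaussian superposition rates with prescribed layer powers, we find the best exponent of the violation probability for every power margin below an explicit threshold. For arbitrary codebooks all of whose sums meet the budget, we prove a lower bound on the power. It exceeds the unrestricted optimum at first order whenever that optimum overlaps the two users. The bound is tight at positive rate pairs for which optimal time division operates at signal-to-noise ratios (SNRs) of at most 0 dB. There no such code beats time division, and we determine the exact second-order region. The converses hold for all decoders, but only for encoders that send the sum unmodified.

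## I. Introduction

A downlink that carries low-latency traffic next to ordinary traffic must serve receivers with different decoding deadlines. This leads to the GBC with heterogeneous blocklength constraints. Hybrid non-orthogonal multiple access (HNOMA) [2] splits the longer codeword at the earlier deadline. Lin, Lin, Chen, Mross and Jorswieck [1] keep that codeword whole and let the stronger user cancel it by early decoding (ED). Composite shell codes and a Sato-type outer bound were added in [3].

These schemes are *additive*: the channel input is $x_1(m_1)+x_2(m_2)$. In [1, Sec. III-B], the sum power constraint (SPC) is first imposed on every message pair. It is then replaced by a constraint without the cross term $\langle x_1,x_2\rangle$. The justification is [1, Lemma 1]: for Gaussian codebooks with a small power backoff, violations are exponentially rare and can be declared errors. This suffices for the average error probability studied there. It leaves open how rare a better design can make the violations, and what it costs to remove them.

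Known outer bounds cannot answer these questions, because they allow arbitrary encoders. For equal blocklengths, such encoders attain the Cover–Bergmans region [4], [5] under a per-codeword constraint. They outperform time-division multiple access (TDMA) even at low power [6], and Tan [7] has determined their second-order region. The closest results on the cross term concern typical pairs. Independent codewords from good Gaussian codes are nearly orthogonal [8]. At the corner points of the multiple-access channel, their inner product is asymptotically normal on the scale $\sqrt n$ once a small subspace is removed [9]. We need to control exponentially rare pairs whose inner product has order $n$.

The contributions of this paper are the following.

- For additive codes that attain the Gaussian superposition rates under the layer power constraints of [1], we determine the optimal exponent in [1, Lemma 1] for all margins below an explicit threshold (Theorem 1).
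- For all additive codes that obey the SPC on every pair, we prove a first-order power loss at every SNR, provided that the unrestricted optimum overlaps the users (Theorem 2).
- When both rates are positive and the optimal TDMA slots have SNR at most 1, we show that TDMA is optimal among these codes at first and second order (Theorems 2 and 3). This remains true if each receiver is told the other message, so no improvement of ED or of interference cancellation can recover the loss.

The main idea is that a constraint on all pairs holds under every coupling of the two messages. We couple the messages by driving their posterior means with one Brownian motion, run on two different clocks. The martingale representation follows Eldan and Mikulincer [10]. Courtade, Fathi and Mikulincer [11] couple such martingales to prove a transport form of the Blaschke–Santaló inequality. Those results involve entropies of densities, whereas we need a bound for finite codebooks that is tight for TDMA.

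Section II gives the model, Section III states the results, and Section IV evaluates them. Section V concludes, and the proofs are in the appendices.

*Notation:* Logarithms are natural. We write $\mathsf C(x)=\frac12\ln(1+x)$ and $\mathsf V(x)=\frac{x(x+2)}{2(1+x)^2}$. The inverse Gaussian tail function is $Q^{-1}$, and $\mathsf h$ is differential entropy. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $Z,Z'$ denote independent standard Gaussian vectors.

## II. System Model and Preliminaries

### A. System Model

Fix $0<p\le1$ and gains $0<h_1<h_2$. Put $N_k=1/h_k$, $n_1=n$ and $n_2=\lfloor pn\rfloor$. User $k$ observes
$$Y_{k,i}=\sqrt{h_k}X_i+Z_{k,i},\qquad i=1,\dots,n_k,\tag{1}$$
where all noise variables are independent $\mathcal N(0,1)$. The messages $m_k\in\{1,\dots,\mathsf M_k\}$ are independent and uniform.

**Definition 1.** An *additive code* consists of two codebooks $\{x_1(m_1)\}$ and $\{x_2(m_2)\}$ in $\mathbb R^n$ and two arbitrary decoders. Each $x_2(m_2)$ vanishes after time $n_2$, and the channel input is $x_1(m_1)+x_2(m_2)$. Its error probability $P_e$ is the average probability that at least one decoder errs.

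The code obeys the SPC with budget $\mathsf P_T$ if
$$\|x_1(m_1)+x_2(m_2)\|^2\le n\mathsf P_T\quad\text{for all }(m_1,m_2).\tag{2}$$
For $R=(R_1,R_2)$, let $\mathsf P_{\rm add}(R)$ be the infimum of the budgets that admit additive codes with (2), $\frac1n\ln\mathsf M_k\to R_k$ and $P_e\to0$.

Split $x_1=(x_1',x_1'')$ at time $n_2$. The analysis in [1] uses the layer constraints
$$\|x_1'\|^2\le n_2\mathsf P_{11},\qquad\|x_1''\|^2\le(n-n_2)\mathsf P_{12},\qquad\|x_2\|^2\le n_2\mathsf P_2.\tag{3}$$
Their nominal power is $\bar{\mathsf P}=p(\mathsf P_{11}+\mathsf P_2)+(1-p)\mathsf P_{12}$. With $\mathsf S_1=\mathsf P_{11}/(N_1+\mathsf P_2)$ and $\mathsf S_2=h_2\mathsf P_2$, the Gaussian superposition rates are
$$R_1^*=p\mathsf C(\mathsf S_1)+(1-p)\mathsf C(h_1\mathsf P_{12}),\qquad R_2^*=p\mathsf C(\mathsf S_2).\tag{4}$$

**Definition 2.** A sequence of additive codes is *full-rate* if it obeys (3), $\frac1n\ln\mathsf M_k\to R_k^*$ and $P_e\to0$.

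**Remark 1.** An encoder that rescales the offending sums is not additive. Our results do not restrict it, and they do not contradict the average-error statements of [1].

### B. Preliminaries

Let $R_1,R_2>0$, and let $\mathsf P_{\rm BC}(R)$ be the least $\bar{\mathsf P}$ for which $R_k^*\ge R_k$, $k=1,2$. By the arguments of [4], [5], this is the least power for unrestricted encoders. The minimizer has $\mathsf P_2=N_2(e^{2R_2/p}-1)$, and $(\mathsf P_{11},\mathsf P_{12})$ is the unique water-filling solution. We say that the users *overlap* if $\mathsf P_{11}>0$, that is, if $R_1>(1-p)\mathsf C(h_1\mathsf P_2)$.

TDMA with power control needs
$$\mathsf P_{\rm TD}(R)=\min_{\tau_1+\tau_2=1,\ \tau_k>0,\ \tau_2\le p}\ \sum_k\tau_kN_k\big(e^{2R_k/\tau_k}-1\big).\tag{5}$$
From now on $(\tau_1,\tau_2)$ is the unique minimizer. Define
$$q_k=e^{2R_k/\tau_k}-1,\qquad\lambda_k=2N_k(1+q_k),\qquad\varphi_k=N_k\big[(1+q_k)\ln(1+q_k)-q_k\big].\tag{6}$$
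Thus $q_k$ is the SNR in the slot of user $k$. The derivative of the objective in (5) with respect to $\tau_2$ is $\varphi_1-\varphi_2$. Hence $\varphi_2\ge\varphi_1$, with equality unless $\tau_2=p$. It follows that $q_1<q_2$, and that
$$\Phi:=p\varphi_2+(1-p)\varphi_1=\sum_k\tau_k\varphi_k,\qquad\sum_k\lambda_kR_k=\mathsf P_{\rm TD}+\Phi.\tag{7}$$

We use standard facts of Gaussian filtering [12], [13]. Let $U$ have finite support, and let $\xi_s=sU+\beta_s$ for an independent Brownian motion $\beta$. Set
$$\mu_s=\mathbb E[U|\xi_s],\quad\Gamma_s=\operatorname{Cov}(U|\xi_s),\quad I(s)=I(U;\xi_s),\quad\operatorname{mmse}(s)=\mathbb E\operatorname{tr}\Gamma_s.$$
The process $\xi$ is the unique strong solution of $d\xi_s=\mu_s\,ds+dW_s$, where the innovation $W$ is a Brownian motion. Moreover,
$$I'(s)=\tfrac12\operatorname{mmse}(s),\qquad d\mu_s=\Gamma_s\,dW_s,\qquad\operatorname{Cov}U=\mathbb E\Gamma_s+\int_0^s\mathbb E\Gamma_v^2\,dv.\tag{8}$$

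Three classical inequalities are also needed.

- *Talagrand* [14]: if $G\sim\mathcal N(0,\sigma^2\mathbf I)$, any $Y$ can be coupled with $G$ so that $\mathbb E\|Y-G\|^2\le2\sigma^2D(P_Y\|P_G)$.
- *Poincaré:* $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- *Gebelein* [15]: if $B^1,B^2$ are Brownian motions with correlation $\theta\in[0,1]$, then $|\operatorname{Cov}(f(B^1),g(B^2))|\le\theta\sqrt{\operatorname{Var}f\operatorname{Var}g}$.

## III. Main Results

### A. Optimal Exponent of the Violation Probability

We measure the power margin by a number $\rho\in(0,1)$ and define
$$P_v(\rho)=\Pr\Big(\|x_1(m_1)+x_2(m_2)\|^2>n\big(\bar{\mathsf P}+2p\rho\sqrt{\mathsf P_{11}\mathsf P_2}\big)\Big).$$

**Theorem 1.** *Let $\mathsf P_{11},\mathsf P_2>0$ and $\rho_k=\sqrt{\mathsf S_k/(1+\mathsf S_k)}$.*

*(a) If $0<\rho<\rho_1\rho_2$, every full-rate sequence satisfies*
$$P_v(\rho)\ge(1-\rho^2)^{n_2/2}e^{-o(n)}.$$

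*(b) For each $\rho\in(0,1)$, some full-rate sequence satisfies $P_v(\rho)\le(1-\rho^2)^{n_2/2}e^{o(n)}$. If $\rho>\min(\rho_1,\rho_2)$, it has $P_v(\rho)=0$ for all large $n$.*

Appendix I contains the proof. In this normalization, [1, Appendix III] bounds the tail of the cross term by $e^{-n_2\rho^2/8}$. For $\rho<\rho_1\rho_2$, the exponent $\rho^2/8$ can therefore be raised to $-\frac12\ln(1-\rho^2)$, and no full-rate codebooks do better.

### B. Rate Region of Additive Codes with SPC

Theorem 1 fixes the layer powers. A designer could instead spend more power on each layer and use it to shrink the cross term. The next inequality covers all such trade-offs at every blocklength. Put
$$\alpha=a(q_1)a(q_2),\qquad a(q)=\begin{cases}1,&q\le1,\\ 2\sqrt q/(1+q),&q>1.\end{cases}$$

**Lemma 1.** *Fix $R_1,R_2>0$ and the parameters (6)–(7). Let $X_1,X_2$ be finitely supported in $\mathbb R^n$, with $X_2$ vanishing after time $n_2$. Suppose $\|x_1+x_2\|^2\le n\mathsf P$ for all $x_1,x_2$ in the respective supports. Define*
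$$E=\sum_k\operatorname{tr}\operatorname{Cov}X_k,\qquad I_k=I(X_k;\sqrt{h_k}X_k+Z),\qquad J=\sum_k\lambda_kI_k-n\Phi.$$
*Then $n\mathsf P\ge(1-\alpha)E+\alpha J$.*

The lemma is proved in Appendix II, and the following consequence in Appendix III.

**Theorem 2.** *For all $R_1,R_2>0$,*
$$\mathsf P_{\rm BC}+\alpha(\mathsf P_{\rm TD}-\mathsf P_{\rm BC})\le\mathsf P_{\rm add}\le\mathsf P_{\rm TD}.\tag{9}$$

*(a) If the users overlap, then $\mathsf P_{\rm add}>\mathsf P_{\rm BC}$.*

*(b) If $q_2\le1$, then $\mathsf P_{\rm add}=\mathsf P_{\rm TD}$.*

*(c) If $h_2\mathsf P_T\le p$, the whole capacity region of additive codes under (2) equals the TDMA region.*

Additive codes under the SPC thus keep at most a fraction $1-\alpha$ of the power that superposition saves over TDMA.

### C. Second-Order Region at Low SNR

**Theorem 3.** *Let $R_1,R_2>0$, $\mathsf P_T=\mathsf P_{\rm TD}(R)$, $q_2\le1$ and $\epsilon\in(0,1)$. Additive codes that obey (2) and satisfy*
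$$\liminf_{n\to\infty}\frac{\ln\mathsf M_k-nR_k}{\sqrt n}\ge L_k\quad(k=1,2),\qquad\limsup_{n\to\infty}P_e\le\epsilon$$
*exist if and only if $\lambda_1L_1+\lambda_2L_2\le-\Psi(\epsilon)$, where*
$$\Psi(\epsilon)=\min_{\substack{\epsilon_1,\epsilon_2\in(0,1)\\(1-\epsilon_1)(1-\epsilon_2)=1-\epsilon}}\ \sum_k\lambda_k\sqrt{\tau_k\mathsf V(q_k)}\,Q^{-1}(\epsilon_k).$$
*TDMA attains this region.*

Appendix IV contains the proof.

**Remark 2.** The converses of Theorem 2(b), (c) and Theorem 3 use only the interference-free channels $\sqrt{h_k}X_k+Z$. They hold unchanged when each receiver knows the other message.

## IV. Numerical Results

### A. Power Margin

We take $h_1=1$, $\mathsf P_{11}=8$ and $\mathsf P_2=0.2$, as in [1, Sec. IV]. The nominal power in the first $n_2$ symbols is $8.2$. Theorem 1 brackets the extra power $2\rho\sqrt{\mathsf P_{11}\mathsf P_2}$ per such symbol that full-rate codes need asymptotically to avoid all violations.

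| $h_2$ | $\rho_1\rho_2$ | $\min(\rho_1,\rho_2)$ | Necessary | Sufficient |
|---|---|---|---|---|
| 10 | 0.761 | 0.816 | 1.92 | 2.07 |
| 20 | 0.834 | 0.894 | 2.11 | 2.27 |

The required margin is about a quarter of the nominal power.

### B. Comparison with TDMA

Let $p=1$, $h_1=1$ and $h_2=10$. For the rates in the first row, $\mathsf P_{\rm BC}=8.2$, $\mathsf P_{\rm TD}\approx12.59$ and $\alpha\approx0.110$. Theorems 2 and 1(b) give $8.68\le\mathsf P_{\rm add}\le10.27$. Some SNR restriction in Theorem 2(b) is therefore necessary.

On the same channel, take the rate pair with $\tau_1=\tau_2=\frac12$ and $q_2=1$, so that $q_1\approx0.291$. Then $\mathsf P_{\rm add}=\mathsf P_{\rm TD}\approx0.195$, whereas $\mathsf P_{\rm BC}\approx0.183$. The gain of superposition is modest at this SNR, and additive codes under the SPC lose all of it.

## V. Conclusion

Whenever the users overlap, no choice of additive codebooks removes the power violations without a first-order cost. For full-rate codes and margins below $\rho_1\rho_2$, Gaussian codebooks already have the best violation exponent. If violations are forbidden and the TDMA slot SNRs are at most 1, TDMA is optimal among additive codes through second order. We have not determined $\mathsf P_{\rm add}$ in general for $q_2>1$, nor the best exponent between $\rho_1\rho_2$ and $\min(\rho_1,\rho_2)$.

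## Appendix I: Proof of Theorem 1

Let $d=n_2$, let $X_k=x_k(m_k)$, and regard $X_2$ as a vector in $\mathbb R^d$. Put
$$U_1=X_1'/\sqrt{\mathsf P_{11}},\qquad U_2=X_2/\sqrt{\mathsf P_2},\qquad T=\langle U_1,U_2\rangle/d.$$
The quantities $I_k(s)$, $\operatorname{mmse}_k(s)$ and $\Gamma^k_s$ refer to $U_k$. Since $\|U_k\|^2\le d$,
$$I_k(s)+D\big(P_{\sqrt sU_k+Z}\,\|\,\mathcal N(0,(1+s)\mathbf I)\big)\le d\,\mathsf C(s).\tag{10}$$

*Step 1: both layers achieve capacity.* We claim that
$$I_k(\mathsf S_k)=d\,\mathsf C(\mathsf S_k)-o(n),\qquad k=1,2.\tag{11}$$
For $k=2$, this is Fano's inequality with $m_1$ revealed.

For $k=1$, we use the entropy continuity argument of Polyanskiy and Wu [16]. Let $\tilde Z=X_2+\sqrt{N_1}Z$ and $G\sim\mathcal N(0,(\mathsf P_2+N_1)\mathbf I)$. By (10) and data processing, $D(P_{\tilde Z}\|P_G)=o(n)$. Couple $\tilde Z$ and $G$, independently of $X_1$, so that $\mathbb E\|\tilde Z-G\|^2=o(n)$. Their second moments then differ by $o(n)$, so $\mathsf h(\tilde Z)=\mathsf h(G)+o(n)$.

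The density $f$ of $X_1'+G$ satisfies $\|\nabla\ln f(y)\|\le(\|y\|+\sqrt{d\mathsf P_{11}})/(\mathsf P_2+N_1)$. By Cauchy–Schwarz,
$$\mathsf h(X_1'+\tilde Z)\le-\mathbb E\ln f(X_1'+\tilde Z)\le\mathsf h(X_1'+G)+o(n).$$
Fano's inequality for user 1 now gives
$$nR_1^*\le I_1(\mathsf S_1)+I(X_1'';\sqrt{h_1}X_1''+Z)+o(n).$$
Both informations must be within $o(n)$ of the capacities allowed by (3), which proves (11).

Capacity increases strictly with power. Each of the three energies in (3) is therefore within $o(n)$ of its bound in mean, and hence in probability.

*Step 2: a correlated coupling.* Fix $r=r_1r_2>\rho$ with $0<r_k<\rho_k$. We have $\operatorname{mmse}_k(s)\le d/(1+s)$. By (8) and (11), the difference integrates to $o(n)$ over $[0,\mathsf S_k]$, a known property of good codes [17]. Also $\int_0^\infty\mathbb E\|\Gamma_s^k\|^2ds\le d$. Markov's inequality on a slowly shrinking interval gives $s_k\to r_k^2/(1-r_k^2)$ with
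$$\operatorname{mmse}_k(s_k)=\frac d{1+s_k}-o(n),\qquad\mathbb E\|\Gamma^k_{s_k}\|^2=o(n^2).\tag{12}$$

Redefine $r_k=\sqrt{s_k/(1+s_k)}$, which changes $r_k$ and $r$ by $o(1)$. Set $\bar Y_k=r_kU_k+\sqrt{1-r_k^2}\,Z$. The estimate $r_k\bar Y_k$ has mean square error at most $d/(1+s_k)$. Hence (12) gives
$$\mathbb E\big\|\mathbb E[U_k|\bar Y_k]-r_k\bar Y_k\big\|^2=o(n).\tag{13}$$

By (10), (11) and data processing, $D(P_{\bar Y_k}\|\mathcal N(0,\mathbf I))=o(n)$. Couple $\bar Y_1$ and $\bar Y_2$ so that both are within mean square distance $o(n)$ of one standard Gaussian vector. Given them, draw $m_1$ and $m_2$ independently from their respective posteriors. Call the resulting law $\pi$. It preserves the law of each $(m_k,\bar Y_k)$, and $U_1-\bar Y_1-\bar Y_2-U_2$ is a Markov chain.

By (13), the conditional mean of $T$ given $(\bar Y_1,\bar Y_2)$ is $r+o(1)$ in probability. The conditional variance is at most $(\|\Gamma^1_{s_1}\|+\|\Gamma^2_{s_2}\|)/d$, which tends to zero in mean. Thus $T-r\to0$ in $\pi$-probability, and also in mean because $|T|\le1$. Together with the energy statement in Step 1, this shows that the violation event has $\pi$-probability $1-o(1)$.

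*Step 3: the information cost of $\pi$.* Under $\pi$,
$$I(U_1;U_2)=I(U_2;\bar Y_1)-I(U_2;\bar Y_1|U_1).$$
The first term is at most $I(U_2;\bar Y_2)\le-\frac d2\ln(1-r_2^2)$.

For the second term, let $F=\bar Y_1-r_1U_1$ and $F'=U_2-rU_1$. The vector $F$ is $\mathcal N(0,(1-r_1^2)\mathbf I)$ and independent of $U_1$. Step 2 gives
$$\mathbb E\|F'\|^2\le d(1-r^2)+o(n),\qquad\mathbb E\langle F,F'\rangle=dr_2(1-r_1^2)+o(n).$$
With $c=r_2(1-r_1^2)/(1-r^2)$, it follows that
$$\mathbb E\|F-cF'\|^2\le d\,\frac{(1-r_1^2)(1-r_2^2)}{1-r^2}+o(n).$$
The maximum-entropy bound now yields
$$I(U_2;\bar Y_1|U_1)\ge\mathsf h(F)-\mathsf h(F-cF')\ge\frac d2\ln\frac{1-r^2}{1-r_2^2}-o(n).$$
Hence $I(U_1;U_2)\le-\frac d2\ln(1-r^2)+o(n)$.

Under $\pi$, the messages depend on each other only through $(U_1,U_2)$, so $I(m_1;m_2)=I(U_1;U_2)$. This is the divergence of their joint law from the uniform law. Data processing for the violation event gives
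$$(1-o(1))\ln\frac1{P_v(\rho)}\le-\frac d2\ln(1-r^2)+o(n).$$
Letting $r\downarrow\rho$ proves (a).

*Step 4: achievability.* Fix a small $\eta>0$ and split $m_1$ into two parts, as in HNOMA. Draw independent Gaussian codebooks for $x_1'$, $x_2$ and $x_1''$. Their rates per symbol are $\mathsf C(\mathsf S_1)-\eta$, $\mathsf C(\mathsf S_2)-\eta$ and $(\mathsf C(h_1\mathsf P_{12})-\eta)^+$. Their variances are the powers in (3) times a factor slightly below one. User 1 treats $x_2$ as noise, while user 2 decodes and cancels $x_1'$. The ensemble error probability vanishes.

Two independent uniform directions in $\mathbb R^d$ have cosine above $t>0$ with probability at most $(1-t^2)^{(d-1)/2}$. Let $k$ be the index with the smaller $\rho_k$, and note that $e^{-2\mathsf C(\mathsf S_k)}=1-\rho_k^2$. By the union bound, a length-$d$ word of the other user has cosine above $\rho_k$ with some length-$d$ word of user $k$ with probability $O(e^{-\eta d})$.

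Replace these words, and all words that violate (3), by zero, and keep the decoders. The ensemble error probability still vanishes, and now $T\le\rho_k$ for all pairs. A violation requires $T>\rho-O(1/n)$. It is thus impossible for large $n$ if $\rho>\rho_k$, and in all cases it has ensemble probability $O((1-\rho^2)^{d/2})$. Markov's inequality selects one code with both vanishing error and this violation bound. Letting $\eta\downarrow0$ slowly proves (b). $\square$

## Appendix II: Proof of Lemma 1

*Step 1: a single-user identity.* Apply (8) to $U_k=\sqrt{h_k}(X_k-\mathbb EX_k)$, so that $I_k=I_k(1)$. For $s\in[0,1]$ define
$$\gamma_k(s)=\frac{q_k}{1+q_ks},\qquad w_k(s)=(1+q_ks)(1-s).$$
Then $w_k(0)=1$, $w_k(1)=0$ and $w_k'+1+q_k=2w_k\gamma_k$. Since $\operatorname{mmse}_k'(s)=-\mathbb E\|\Gamma_s^k\|^2$, integration by parts gives
$$\operatorname{mmse}_k(0)-2(1+q_k)I_k=\int_0^1w_k\,\mathbb E\big[\|\Gamma^k_s\|^2-2\gamma_k\operatorname{tr}\Gamma^k_s\big]ds.\tag{14}$$

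Direct integration shows that $N_k\int_0^1w_k\gamma_k^2\,ds=\varphi_k$. We can therefore define an increasing bijection $s_k:[0,1]\to[0,1]$ and positive semidefinite matrices $A_k(t)$ by
$$N_k\int_0^{s_k(t)}w_k\gamma_k^2\,ds=\varphi_kt,\qquad A_k(t)=\frac{\sqrt{\varphi_k}}{\gamma_k(s_k(t))}\,\Gamma^k_{s_k(t)}.$$
Multiplying (14) by $N_k$, changing variables and summing, we obtain
$$E-\sum_k\lambda_kI_k=\sum_k\int_0^1\mathbb E\big[\|A_k\|^2-2\sqrt{\varphi_k}\operatorname{tr}A_k\big]dt.\tag{15}$$

*Step 2: the coupling.* Let $B^1,B^2$ be $n$-dimensional Brownian motions with correlation $\theta\in(0,1]$, and write $\mathbb E_\theta$ for expectation under their joint law. Here we need only $\theta=1$; the other values are used in Appendix IV. Drive $\xi^k$ by the Brownian motion $W^k$ defined by
$$W^k_{s_k(t)}=\int_0^t\sqrt{s_k'(v)}\,dB^k_v.$$
Given both paths, draw $X_1$ and $X_2$ independently from their posteriors at $s=1$. Each has the correct marginal law.

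By (8), the conditional mean of $X_k-\mathbb EX_k$ is $\int_0^1w_k(s_k(t))^{-1/2}A_k\,dB^k_t$. Put $\kappa(t)=[w_1(s_1(t))\,w_2(s_2(t))]^{-1/2}$. The power constraint holds under every coupling, so Itô's isometry gives
$$n\mathsf P\ge\operatorname{tr}\operatorname{Cov}_\theta(X_1+X_2)=E+2\theta\int_0^1\kappa\,\mathbb E_\theta\operatorname{tr}(A_1A_2)\,dt.\tag{16}$$

*Step 3: completing the square.* Let $\Lambda$ be diagonal, with entries $\sqrt{\varphi_2}$ in the first $n_2$ places and $\sqrt{\varphi_1}$ elsewhere. Recall that $\varphi_2\ge\varphi_1$ and that $A_2$ is supported on the first $n_2$ coordinates. Hence $\sqrt{\varphi_k}\operatorname{tr}A_k\le\operatorname{tr}(\Lambda A_k)$ and $\|\Lambda\|^2\le n\Phi$. Equation (15) implies
$$E-J\ge\int_0^1\mathbb E_\theta\big[\|A_1+A_2-\Lambda\|^2-2\operatorname{tr}(A_1A_2)\big]dt.\tag{17}$$

Finally, $\operatorname{tr}(A_1A_2)\ge0$, and $\kappa\ge\alpha$ because $\max_{[0,1]}w_k=a(q_k)^{-2}$. For $\theta=1$, (16) and (17) give $n\mathsf P\ge E+\alpha(J-E)$. $\square$

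## Appendix III: Proof of Theorem 2

TDMA is additive and has no cross term, which gives the upper bound in (9).

For the lower bound, take codes as in the definition of $\mathsf P_{\rm add}$. Fano's inequality with the other message revealed gives $I_k\ge nR_k-o(n)$. By (7), $J\ge n\mathsf P_{\rm TD}-o(n)$.

We bound $E$ by Bergmans' argument [5]. Let $v'$ and $v''$ be the average input variances in the two blocks, so that $E=n_2v'+(n-n_2)v''$. Put $\mathsf P_2=N_2(e^{2R_2/p}-1)$. The bound on $I_2$ implies $v'\ge\mathsf P_2-o(1)$. With the entropy power inequality, it also gives, on the first block,
$$\mathsf h(X_2+\sqrt{N_1}Z)\ge\frac{n_2}2\ln\big(2\pi e(\mathsf P_2+N_1)\big)-o(n).$$
Fano's inequality and the maximum-entropy bound for user 1 then yield
$$R_1\le\frac p2\ln\frac{v'+N_1}{\mathsf P_2+N_1}+(1-p)\mathsf C(h_1v'')+o(1).\tag{18}$$
Comparison with (4) shows that $E\ge n\mathsf P_{\rm BC}-o(n)$. Lemma 1 now proves (9). Part (b) follows because $q_1<q_2\le1$ makes $\alpha=1$.

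For (a), it suffices to show that $\mathsf P_{\rm TD}>\mathsf P_{\rm BC}$. If $\tau_2=p$, TDMA is the allocation with $\mathsf P_{11}=0$, which is not the unique minimizer. If $\tau_2<p$, then $\varphi_1=\varphi_2$. The ratio $[(1+q)\ln(1+q)-q]/q$ increases strictly in $q$, so
$$N_1q_1>N_2q_2.\tag{19}$$
The first block then contains two slots of different power. For TDMA, the maximum-entropy step in (18) is therefore loose by a positive constant. So $\mathsf P_{\rm TD}\ge\mathsf P_{\rm BC}(R_1+c,R_2)$ for some $c>0$, which proves (a).

For (c), consider a positive rate pair with $\mathsf P_{\rm TD}=\mathsf P_T\le pN_2$. If $\tau_2=p$, then $pN_2q_2\le\mathsf P_T$. Otherwise (19) gives $N_2q_2\le\mathsf P_T$. In both cases $q_2\le1$.

Now suppose that a positive pair $R$ with $\mathsf P_{\rm TD}(R)>\mathsf P_T$ is achievable. Choose $t<1$ with $\mathsf P_{\rm TD}(tR)=\mathsf P_T$. Lemma 1 with the parameters of $tR$ gives the contradiction
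$$\mathsf P_T\ge\sum_k\lambda_kR_k-\Phi>\sum_k\lambda_ktR_k-\Phi=\mathsf P_T.$$
Pairs with a zero rate are covered by the single-user converse. $\square$

## Appendix IV: Proof of Theorem 3

### A. Achievability

Give user 2 the first $\lfloor\tau_2n\rfloor$ symbols and user 1 the rest. Give user $k$ the energy $n\tau_kN_kq_k+e_k\sqrt n$, where $e_1+e_2=0$. On $m$ Gaussian channel uses at SNR $q$, one can send $m\mathsf C(q)-\sqrt{m\mathsf V(q)}\,Q^{-1}(\epsilon_k)+O(\ln m)$ nats with error probability $\epsilon_k$, locally uniformly in $q$ [18]. This yields
$$L_k=e_k/\lambda_k-\sqrt{\tau_k\mathsf V(q_k)}\,Q^{-1}(\epsilon_k).$$
The two error events are independent. Varying $e_1$ gives the whole boundary line.

### B. Converse

We show that a near-optimal code is close to TDMA in some orthonormal basis, and use this structure to obtain a central limit theorem.

*Step 1: reduction to two single-user codes.* Fix $0<\eta<(1-\epsilon)/5$. Given the messages, the decoders succeed independently, with probabilities $p_1$ and $p_2$. For large $n$, a fraction at least $\eta/2$ of the pairs have $p_1p_2\ge1-\epsilon-\eta$. Round each $p_k$ strictly down to a multiple of $\eta$ and pass to a subsequence. We obtain constants $b_k\in(\eta,1)$ with $b_1b_2\ge1-\epsilon-3\eta$ such that a constant fraction of the pairs have $p_1\ge b_1$ and $p_2\ge b_2$.

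For some fixed $m_2$, a constant fraction of the messages $m_1$ have $p_1\ge b_1$. These messages form a code for the interference-free channel, since its receiver can add $\sqrt{h_1}x_2(m_2)$ itself. The same holds for user 2. Keep only these two subcodes. They inherit (2), and every message of user $k$ is decoded with probability at least $b_k$. After discarding further messages, we may assume
$$\ln\mathsf M_k=nR_k+\sqrt nL_k+o(\sqrt n).$$

Let $X_k$ be the codeword of a uniform retained message, and use the notation of Appendix II. By (2), $\|U_k\|=O(\sqrt n)$. We drop the index $k$ when only one user is involved.

Consider any observation that includes $\xi_1$. Let $\imath$ be the log-likelihood ratio of its true conditional law against an auxiliary law $\nu$. Call a message *regular* if its decoding set has $\nu$-measure at most $n/\mathsf M$. All but a fraction $1/n$ of the messages are regular. For a regular message with codeword $u$, a change of measure gives
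$$\Pr(\imath>\ln\mathsf M-2\ln n\mid u)\ge b-1/n.\tag{20}$$
The mean $\bar\imath(u)=\mathbb E[\imath|u]$ is always nonnegative. If $\operatorname{Var}(\imath|u)=O(n)$ uniformly, Chebyshev's inequality and (20) give
$$\bar\imath(u)\ge\ln\mathsf M-O(\sqrt n)\quad\text{for regular messages.}\tag{21}$$

Write $\xi_s=su+\sqrt sz$, and let $\imath_s(u,z)$ be the information density of $(U,\xi_s)$. Differentiation gives
$$\nabla_z\imath_s=\sqrt s\,(u-\mu_s).\tag{22}$$
As in [19], Poincaré's inequality shows that (21) applies to $\imath_1$. Hence $I_k=nR_k+O(\sqrt n)$, and $J=n\mathsf P_T+O(\sqrt n)$. Adding (16) and (17), we obtain for every $\theta$
$$\int_0^1\mathbb E_\theta\big[\|A_1+A_2-\Lambda\|^2+2(\theta\kappa-1)\operatorname{tr}(A_1A_2)\big]dt\le O(\sqrt n).\tag{23}$$
Since $q_k\le1$, we have $\kappa>1$ on $(0,1)$.

*Step 2: the codebooks lie near orthogonal subspaces.* Define
$$e(t)=\sum_k\mathbb E\|A_k\|^2,\qquad v(t)=\sum_k\mathbb E\|A_k-\mathbb EA_k\|^2.$$
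Neither depends on $\theta$. We have $\sum_k\|A_k\|^2\le2\|A_1+A_2-\Lambda\|^2+2n\Phi$. So (23) with $\theta=1$ gives
$$\int_{\mathcal T}e\,dt\le2n\Phi|\mathcal T|+O(\sqrt n)\quad\text{for all measurable }\mathcal T\subseteq[0,1].\tag{24}$$

For $\theta<1$, let $\mathcal T_\theta=\{t:\theta\kappa(t)<1\}$. Its measure tends to zero as $\theta\uparrow1$. Gebelein's inequality, applied to each matrix entry, gives $\mathbb E_\theta\|A_1+A_2-\Lambda\|^2\ge(1-\theta)v(t)$. Also $0\le2\mathbb E_\theta\operatorname{tr}(A_1A_2)\le e(t)$. Applying (23) with correlations $\theta$ and $1$, respectively, we get
$$\int_0^1v\,dt\le\int_{\mathcal T_\theta}e\,dt+\frac{O(\sqrt n)}{1-\theta},\qquad\int_0^1\mathbb E_1\operatorname{tr}(A_1A_2)\,dt\le\int_{\mathcal T_\theta}e\,dt+\frac{O(\sqrt n)}{1-\theta}.$$
Let $n\to\infty$ and then $\theta\uparrow1$. By (24), both left sides are $o(n)$. Moreover,
$$0\le\operatorname{tr}(\mathbb EA_1\,\mathbb EA_2)\le\mathbb E_1\operatorname{tr}(A_1A_2)+v/2.$$
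There are therefore times $t_n\to0$ at which the matrices $G_k=\mathbb E\Gamma^k_{s_k(t_n)}$ satisfy $\operatorname{tr}(G_1G_2)=o(n)$. By (8) and (24), $\operatorname{Cov}U_k-G_k$ is positive semidefinite with trace
$$h_k\int_0^{t_n}\frac{\mathbb E\|A_k\|^2}{w_k(s_k(t))}\,dt=o(n).$$

Choose $\delta_n\downarrow0$ with $\operatorname{tr}(G_1G_2)=o(n\delta_n)$. Let $\Pi_2$ project onto the eigenvectors of $G_2$ with eigenvalue above $\delta_n$. Put $\Pi_1=\mathbf I-\Pi_2$ and $d_k=\operatorname{rank}\Pi_k$. Then $d_2\le n_2$, $\operatorname{tr}(\Pi_2G_1)\le\operatorname{tr}(G_1G_2)/\delta_n$ and $\operatorname{tr}(\Pi_1G_2)\le n\delta_n$. Hence
$$\mathbb E\|U_k-\Pi_kU_k\|^2=o(n).\tag{25}$$

Let $D_k=D(P_{U_k+Z}\|\mathcal N(0,\mathbf I+q_k\Pi_k))$. The formula for the divergence between Gaussian laws and (25) give
$$I_k+D_k=d_k\mathsf C(q_k)+\frac{\mathbb E\|U_k\|^2-d_kq_k}{2(1+q_k)}+o(n).\tag{26}$$
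Multiply by $\lambda_k$ and sum. The right side becomes $\sum_kd_k\varphi_k+E+o(n)\le n(\Phi+\mathsf P_T)+o(n)$. By (7), it follows that $D_k=o(n)$.

Under the Gaussian reference law, $\|\Pi_ky\|^2$ deviates from $d_k(1+q_k)$ by any fixed multiple of $n$ with exponentially small probability. Since $D_k=o(n)$, such deviations have vanishing probability for $y=U_k+Z$ as well. Thus $\|\Pi_kU_k\|^2=d_kq_k+o(n)$ in probability and in mean. Equation (26) then gives $I_k=d_k\mathsf C(q_k)+o(n)$. We conclude that
$$d_k=\tau_kn+o(n),\qquad\|\Pi_kU_k\|^2/n\to\tau_kq_k\ \text{ in probability.}\tag{27}$$

*Step 3: the posterior mean is nearly linear.* Fix a large $\ell$, and set $\Delta=\ell/\sqrt n$ and $s=1-\Delta$. Lemma 1 applied to $\sqrt sX_k$ gives
$$\sum_k\lambda_kI_k(s)\le n\Phi+sn\mathsf P_T.\tag{28}$$
Below, $c$ denotes constants independent of $n$ and $\ell$. We have $J\ge n\mathsf P_T-c\sqrt n$ and $I_k(1)-I_k(s)\le\frac\Delta2\operatorname{mmse}_k(s)$. Therefore
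$$\sum_k\frac{\lambda_k}2\operatorname{mmse}_k(s)\ge n\mathsf P_T-\frac{cn}\ell.$$
By (25) and (27), the linear estimate $\hat\mu^k=\gamma_k(s)\Pi_k\xi^k_s$ has mean square error $n\tau_kq_k/(1+q_k)+o(n)$. Thus
$$\sum_k\frac{\lambda_k}2\mathbb E\|U_k-\hat\mu^k\|^2=n\mathsf P_T+o(n).\tag{29}$$
Subtracting and using orthogonality, we get
$$\mathbb E\|\mu^k_s-\hat\mu^k\|^2\le cn/\ell+o(n).\tag{30}$$

*Step 4: normal approximation.* Take the observation $(\xi_s,\xi_1)$. Under $\nu$, let $\xi_s$ have its true marginal law, and let $\xi_1-\xi_s$ be conditionally $\mathcal N(\Delta\hat\mu,\Delta\mathbf I)$. Then
$$\imath=\imath_s+\frac\Delta2\|U-\hat\mu\|^2+\sqrt\Delta\,\langle U-\hat\mu,Z'\rangle.\tag{31}$$
The terms of order $\Delta n$ from (28) and (29) cancel. With (7), this gives
$$\sum_k\lambda_k\mathbb E\imath^k\le n\sum_k\lambda_kR_k+o(\sqrt n).\tag{32}$$

With $\gamma=\gamma(s)$ and $d=\operatorname{rank}\Pi$, define
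$$H(u,z)=\sqrt s\,\langle u-s\gamma\Pi u,z\rangle-\frac{s\gamma}2\big(\|\Pi z\|^2-d\big).$$
Its gradient in $z$ is $\sqrt s(u-\hat\mu)$. Write $\imath=\bar\imath(u)+H+\zeta$, and let $\sigma^2(u)=\mathbb E[\zeta^2|u]$. Given $u$, the last two terms of (31) have variance $o(n)$, uniformly in $u$. Poincaré's inequality, (22) and (30) therefore give
$$\mathbb E\sigma^2(U)\le cn/\ell+o(n).$$
The same bounds show that $\operatorname{Var}(\imath|u)=O(n)$ uniformly, so (21) applies.

By (25) and (27), a fraction $1-o(1)$ of the messages satisfy $\|\Pi u\|^2=n\tau q+o(n)$ and $\|u-\Pi u\|^2=o(n)$. Call them *typical*. The linear part of $H$ is Gaussian. Up to one summand, the chi-square part is independent of it. Uniformly over typical messages, $H/\sqrt n$ thus converges to a centered normal law with variance
$$\tau\Big[\frac q{(1+q)^2}+\frac{q^2}{2(1+q)^2}\Big]=\tau\mathsf V(q).$$
Also $\Pr(\zeta>\sigma(u)/\sqrt\eta\mid u)\le\eta$. For typical regular messages, (20) now implies
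$$\bar\imath(u)\ge\ln\mathsf M+\sqrt{n\tau\mathsf V(q)}\,Q^{-1}(1-b+\eta)-\frac{\sigma(u)}{\sqrt\eta}-o(\sqrt n).$$

Average over the messages, using (21) for the other regular ones and $\bar\imath\ge0$ for the rest. These two groups cost $o(\sqrt n)$ and $O(1)$, respectively. Comparison with (32) gives
$$\sum_k\lambda_k\Big[L_k+\sqrt{\tau_k\mathsf V(q_k)}\,Q^{-1}(1-b_k+\eta)\Big]\le\frac c{\sqrt{\ell\eta}}.$$
Let $\ell\to\infty$. Since $(b_1-\eta)(b_2-\eta)\ge1-\epsilon-5\eta$ and $\Psi$ is nonincreasing, we obtain $\sum_k\lambda_kL_k\le-\Psi(\epsilon+5\eta)$. The objective defining $\Psi$ diverges as either $\epsilon_k\to0$, locally uniformly in $\epsilon$, so $\Psi$ is continuous. Letting $\eta\downarrow0$ completes the proof. $\square$
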